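\documentclass[a4paper,11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}

\title{A Short Proof of the Competitive Ratio Approximation Scheme
for the $k$-Server Problem in Fixed Finite Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"omke showed that in a fixed finite metric, request sequences of bounded length
determine the best strict competitive ratio of the $k$-server problem up to any
given error, both for deterministic algorithms and for randomized algorithms against
an oblivious adversary. This yields a competitive ratio approximation scheme. We give
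a short, self-contained proof. We delete the requests that leave the work function
unchanged and replace every other request by a block of bounded length. This
preserves the optimal cost, and any solution for the new sequence can be converted
online into one for the old sequence that costs no more. The conversion works for each
outcome of the random bits, so one argument covers both kinds of algorithms.
\end{abstract}

\section{Introduction}
In the $k$-server problem of Manasse et al.~\cite{MMS90}, an algorithm controls $k$
servers in a metric space. Points are requested one at a time, and each must be
covered by a server before the next one is revealed. The algorithm pays the distance
that its servers travel, and its competitive ratio compares this cost with that of an
optimal offline solution. For randomized algorithms one takes the expected cost on a
sequence fixed in advance, that is, the adversary is oblivious.

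Much is known about the worst case over all metrics. No deterministic algorithm has a
ratio below $k$ if there are more than $k$ points~\cite{MMS90}. Koutsoupias and
Papadimitriou~\cite{KP95} proved the upper bound $2k-1$, which Coester et
al.~\cite{CKZ26} recently lowered to $k$. For randomized algorithms, some metrics force
a ratio of $\Omega(\log^2 k)$~\cite{BCR23}, and a recent preprint gives $O(\log^2 k)$
in all metrics~\cite{OAI26a}. These bounds do not tell us the best randomized ratio in
a particular metric.

G\"unther et al.~\cite{GMMW13} proposed to approach such unknown ratios by
computation. Given $\varepsilon>0$, a \emph{competitive ratio approximation scheme}
produces a $(c^*+\varepsilon)$-competitive algorithm and a number
$c'\in[c^*,c^*+\varepsilon]$, where $c^*$ is the best strict competitive ratio.
M\"omke~\cite{Mom13} obtained deterministic and randomized schemes for the $k$-server
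problem in every fixed finite metric, by showing that an adversary with a bounded
number of requests is almost as strong as an unrestricted one. The obstacle is that
arbitrarily many requests can be free for the optimal solution while a randomized
algorithm misses each of them with a tiny probability. His proof first treats
deterministic algorithms. For randomized ones it makes the algorithm lazy, forms
sub-phases along an optimal solution, estimates the probability of being in a wrong
configuration, and recurses on the number of servers.

Later work meets the same obstacle with a filter, a cap and a fallback: simulate a
family of lazy candidate solutions, discard the requests that all of them cover, and
switch to a second algorithm when the cost exceeds the cap. This method goes back to
Mikkelsen's work on finite lazy task systems~\cite{Mik16}. We refer to~\cite{OAI26b}
for an account and for an explicit $k$-server version, which loses a constant factor.

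\subsection{Overview of Results and Techniques}
We reprove M\"omke's result for all finite metrics, in the deterministic and the
randomized setting at once. After the definitions in Section~\ref{sec:prelim}, we bound
the size of the adversary in Section~\ref{sec:limit} (Theorem~\ref{thm:adversary}). In
Section~\ref{sec:alg} we derive the scheme (Theorem~\ref{thm:scheme}). Its
computations need rational distances, or exact arithmetic with the given ones.

Our contribution is Lemma~\ref{lem:sim}, which removes the obstacle without any loss.
At any time, at most $k$ points can be requested without changing the work function.
We do not wait for the adversary to request them. Instead we present them to a simulated
algorithm right away, in a fixed number of rounds. If the algorithm rests during a
round, it has shown us a configuration that covers them all. If it never rests, it has
paid enough for a detour to any such configuration. In either case we go there and
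stay until the work function changes. The argument needs no laziness, probability
estimate, recursion on $k$, family of candidates or second algorithm, and it uses none
of the results cited above.

The other ingredients are known. Work functions are a standard
tool~\cite{CL92,KP95}. Repeated requests are used to force a configuration by Emek et
al.~\cite{EFKR10} and in~\cite{Mom13}, and the fallback method also charges a repair
to a run that is already expensive. The accounting for resets follows Komm et
al.~\cite{KKKM13} and~\cite{Mom13}. Linear programs for randomized online algorithms
appear in~\cite{LR94,Mom13}.

Section~\ref{sec:gen} contains three supplements that the main proof does not need. We
approximate the best non-strict ratio, recover the exact resetting rule
of~\cite[Lemma~3.1]{Mom13}, and treat task systems with finitely many states and tasks.

\section{Preliminaries}\label{sec:prelim}
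Fix a metric $M=(V,d)$ with $n>k$ points, scaled so that all nonzero distances are at
least one. A \emph{configuration} is a set of $k$ points, and $\dist(X,Y)$ is the
least cost of moving the servers from $X$ to $Y$. This is a metric on configurations,
and its nonzero values lie between $1$ and $B:=\lceil k\max_{u,v} d(u,v)\rceil$. All
solutions start in a fixed configuration $C_0$, and constants may depend on $M$, $k$
and $C_0$. To obtain guarantees for all initial configurations, apply the results to
each of the finitely many choices and take the largest ratio and the largest constants.

A deterministic online algorithm answers each request with a configuration that
contains it and depends only on the requests so far. A randomized algorithm is a
random choice of a deterministic one. We write $\cost_A(\rho)$ for the expected cost of
$A$ on a request sequence $\rho$, and $\opt(\rho)$ for the optimal offline cost. For
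$c\ge1$, the algorithm is \emph{$c$-competitive} if there is an $\alpha\ge0$ such that
\begin{equation}\label{eq:comp}
  \cost_A(\rho)\le c\opt(\rho)+\alpha
\end{equation}
for all $\rho$, and \emph{strictly} $c$-competitive if this holds with $\alpha=0$.
Every statement below holds in two versions: with all algorithms deterministic, and
with all algorithms randomized.

Cutting a solution in two, or joining two solutions, takes one extra move from or to
$C_0$. Hence
\begin{equation}\label{eq:cut}
  |\opt(\pi\rho)-\opt(\pi)-\opt(\rho)|\le B .
\end{equation}
An algorithm \emph{resets} by forgetting the history, taking fresh random bits and
returning to $C_0$. The return is merged with the next answer, which by the triangle
inequality costs no more than making the two moves separately.

The \emph{work function} $w_\rho(X)$ is the least cost of serving $\rho$ and then
moving to $X$. The definition gives, for every request $r$,
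\begin{gather}
  w_{\rho r}(X)=\min_{Y\ni r}\bigl(w_\rho(Y)+\dist(Y,X)\bigr),\label{eq:rec}\\
  w_\rho\le w_{\rho r}=w_{\rho rr},\qquad
  \min w_\rho=\opt(\rho),\qquad \max w_\rho\le\opt(\rho)+B.\label{eq:basic}
\end{gather}

\begin{definition}[Idle and active requests]
A request $r$ following $\rho$ is \emph{idle} if $w_{\rho r}=w_\rho$, and
\emph{active} otherwise. We write $I(\rho)$ for the set of points that would be idle
after $\rho$.
\end{definition}

By~\eqref{eq:rec}, the set $I(\rho)$ depends only on $w_\rho$, and inserting or
deleting an idle request changes no later work function. By~\eqref{eq:basic},
$I(\rho)$ contains the last request of $\rho$. Finally, $|I(\rho)|\le k$. Otherwise
each pass through $I(\rho)$ would cost every solution at least one, whereas appending
any number of passes to $\rho$ leaves the optimal cost unchanged.

\section{Bounding the Number of Requests}\label{sec:limit}
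We first note that a cheap sequence has few active requests.

\begin{lemma}\label{lem:count}
For every $L>0$ there is a positive integer $D$ such that every sequence $\rho$ with at
least $D$ active requests has $\opt(\rho)\ge L$.
\end{lemma}
\begin{proof}
Let $S$ be the set of numbers below $L+B$ that are sums of distances of $M$, with
repetitions allowed. It is finite, as such a sum has fewer than $L+B$ nonzero terms. If
$\opt(\rho)<L$, then by~\eqref{eq:basic} the work functions of all prefixes of $\rho$
take their values in $S$. Each active request raises at least one of the $\binom nk$
values, and no request lowers any. So there are fewer than $D:=\binom nk|S|$ active
requests.
\end{proof}

The next lemma disposes of the idle requests.

\begin{lemma}\label{lem:sim}
For every online algorithm $A$ there is an online algorithm $A'$ with the following
property. For every sequence $\rho$ with $a$ active requests there is a sequence
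$\hat\rho$ such that
\[
  |\hat\rho|\le 2kBa,\qquad \opt(\hat\rho)=\opt(\rho),\qquad
  \cost_{A'}(\rho)\le\cost_A(\hat\rho).
\]
\end{lemma}
\begin{proof}
We build $\hat\rho$ online. Idle requests of $\rho$ are deleted. An active request $r$
that ends the prefix $\pi$ of $\rho$ is replaced by a \emph{block} of $2B$
\emph{rounds}, each of which lists the points of $I(\pi)$, starting with $r$. A block
has at most $2kB$ requests. We have only deleted and inserted idle requests, so
$w_{\hat\rho}=w_\rho$ and $\opt(\hat\rho)=\opt(\rho)$.

The algorithm $A'$ simulates $A$ on $\hat\rho$ and moves only on active requests. On
the $j$th one, it feeds the whole block to $A$, which takes $A$ from a configuration
$X_{j-1}$ to a configuration $X_j$. It then moves to a configuration
$Y_j\supseteq I(\pi)$ such that
\begin{equation}\label{eq:detour}
  \dist(X_{j-1},Y_j)+\dist(Y_j,X_j)\le\text{the cost paid by $A$ in the block}.
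\end{equation}
There are two cases.
\begin{itemize}
\item If $A$ pays nothing in some round, its configuration in that round contains
  $I(\pi)$. We take it as $Y_j$, and~\eqref{eq:detour} is the triangle inequality.
\item Otherwise $A$ pays at least $2B$ in the block, and any configuration
  $Y_j\supseteq I(\pi)$ satisfies~\eqref{eq:detour}.
\end{itemize}

The request $r$ and all further requests before the next active one lie in $I(\pi)$,
so $Y_j$ covers them. The requests before the first active one have optimal cost zero,
so $C_0$ covers them. Thus $A'$ serves $\rho$. Its route $C_0,Y_1,\dots,Y_a$ is a
shortcut of $C_0=X_0,Y_1,X_1,\dots,Y_a,X_a$, so by~\eqref{eq:detour} it pays no more
than $A$. This holds for each outcome of the random bits. As $\hat\rho$ does not depend
on these bits, taking expectations gives $\cost_{A'}(\rho)\le\cost_A(\hat\rho)$.
\end{proof}

Let $A_D$ be the algorithm that runs $A'$ and resets after every $D$ active requests.
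We call the parts of the input between resets \emph{phases}. The work function, too,
starts afresh in each phase.

\begin{lemma}\label{lem:reset}
For all $\delta>0$ and $\alpha\ge0$ there are constants $D$ and $T=2kBD$ such that the
following holds for every $c\ge1$ and every online algorithm $A$. If $A$
satisfies~\eqref{eq:comp} on all sequences of length at most $T$, then
\[
  \cost_{A_D}(\rho)\le(1+\delta)\,c\opt(\rho)+\alpha\qquad\text{for all }\rho .
\]
\end{lemma}
\begin{proof}
Take $D$ from Lemma~\ref{lem:count} for $L:=B+(2B+\alpha)/\delta$. The input $\rho$
splits, independently of the random bits, into complete phases $\rho_1,\dots,\rho_q$
with $D$ active requests each and a last, possibly empty, phase $\rho_{q+1}$ with fewer.
Lemma~\ref{lem:count} and~\eqref{eq:cut} give
\begin{equation}\label{eq:phases}
  qL\le\sum_{i=1}^{q+1}\opt(\rho_i)\le\opt(\rho)+qB,
\end{equation}
and hence $q(2B+\alpha)\le\delta\opt(\rho)$. By Lemma~\ref{lem:sim}, phase $i$ has
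expected cost at most $c\opt(\rho_i)+\alpha$, because $|\hat\rho_i|\le T$. Each reset
costs at most $B$. The total is therefore at most
\begin{equation}\label{eq:total}
\begin{split}
  \sum_{i=1}^{q+1}\bigl(c\opt(\rho_i)+\alpha\bigr)+qB
  &\le c\opt(\rho)+\alpha+cq(2B+\alpha)\\
  &\le(1+\delta)\,c\opt(\rho)+\alpha,
\end{split}
\end{equation}
as claimed.
\end{proof}

Let $c^*$ be the infimum of all $c$ for which some algorithm is strictly
$c$-competitive. Let $c_T$ be the same infimum when only sequences of length at most
$T\ge1$ are allowed. We have $c_T\le TB$, since an algorithm that moves only when it
must pays nothing if $\opt(\rho)=0$, and at most $TB\le TB\opt(\rho)$ otherwise.

\begin{theorem}\label{thm:adversary}
Fix a finite metric. For every $\delta>0$, the constant $T$ of Lemma~\ref{lem:reset}
for $\alpha=0$ satisfies
\[
  c_T\le c^*\le(1+\delta)\,c_T .
\]
Consequently, for every $\varepsilon>0$ there is a $T$ such that every online algorithm
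$A$ has a sequence $\rho$ of at most $T$ requests with
$\cost_A(\rho)>(c^*-\varepsilon)\opt(\rho)$.
\end{theorem}
\begin{proof}
The first inequality holds by definition and the second by Lemma~\ref{lem:reset}. In
particular, $c^*$ is finite. Choosing $\delta<\varepsilon/c^*$ gives
$c_T>c^*-\varepsilon$, which is the last claim if $c^*-\varepsilon\ge1$. If
$c^*-\varepsilon<1$, a single request outside $C_0$ suffices.
\end{proof}

If the distances are integers, the proofs give
$T\le 2kB\binom nk\lceil 2B(1+1/\delta)\rceil$.

The corresponding statement \cite[Theorem~3.2]{Mom13} is phrased for an algorithm of
competitive ratio $c$, and it lets the length of the sequence depend on $\alpha$. If
$c\le c^*$, which includes the best strict and the best non-strict ratio,
Theorem~\ref{thm:adversary} gives it with no dependence on the algorithm or on
$\alpha$. If $c>c^*$, a finite sequence forcing ratio $c-\varepsilon$ exists by the
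definition of the ratio, and for $\varepsilon<c-c^*$ its length has to depend on the
algorithm itself. Indeed, we may follow an algorithm of strict ratio below
$c-\varepsilon$ for $m$ requests, then reset and run the given one. The ratio is still
$c$, and by~\eqref{eq:cut} the additive constant is at most $\alpha+(c+1)B$, however
large $m$ is.

\section{Algorithms}\label{sec:alg}
On sequences of length at most $T$ there are only finitely many deterministic online
algorithms $G_1,\dots,G_N$. In the deterministic setting we find $c_T$, and an algorithm
attaining it, by trying them all.

On the same sequences, a randomized algorithm is a probability distribution $x$ on
$G_1,\dots,G_N$. We therefore obtain $c_T$, and an algorithm attaining it, by
minimizing $\tau\ge1$ subject to
\begin{equation}\label{eq:lp}
  x\ge0,\qquad \sum_{j=1}^N x_j=1,\qquad
  \sum_{j=1}^N x_j\cost_{G_j}(\rho)\le\tau\opt(\rho)
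  \quad\text{for all }|\rho|\le T .
\end{equation}
This linear program is finite, feasible and bounded.

\begin{theorem}\label{thm:scheme}
Given a finite metric with rational distances, $k$, $C_0$ and a rational
$\varepsilon>0$, one can compute a number $c'$ with $c^*\le c'\le c^*+\varepsilon$ and a
strictly $c'$-competitive online algorithm. The same holds for real distances, given
exact arithmetic and comparisons.
\end{theorem}
\begin{proof}
First compute $c_T$ for $\delta=1$. By Theorem~\ref{thm:adversary}, this gives an upper
bound $U:=2c_T$ on $c^*$. Now take $D$ and $T$ for $\delta:=\varepsilon/U$, and compute
$c_T$ and an algorithm $A$ attaining it. Output $c':=(1+\delta)c_T$ and the algorithm
$A_D$, which consults $A$ only on sequences of length at most $T$. By
Lemma~\ref{lem:reset}, $A_D$ is strictly $c'$-competitive, and so
$c^*\le c'\le(1+\delta)c^*\le c^*+\varepsilon$.
\end{proof}

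\section{Generalization}\label{sec:gen}
The scheme can also approximate the infimum $c_\infty$ of all $c$ for which some
algorithm is $c$-competitive with an arbitrary additive constant. For this we bound
that constant in advance. Yan and Gan~\cite[Lemma~2.2]{YG27} prove such a bound for
paging, likewise by continuing an algorithm after a simulated history.

\begin{observation}\label{obs:nonstrict}
Theorem~\ref{thm:scheme} remains true with $c_\infty$ in place of $c^*$ and without the
word ``strictly''.
\end{observation}
\begin{proof}
Let $A$ be $c$-competitive. Then $\cost_A(\pi)-c\opt(\pi)$ is bounded above, and we fix
a sequence $\pi$ for which it is within $1$ of its supremum. Consider the algorithm that
simulates $A$ on $\pi$ and afterwards follows $A$ on the actual input $\rho$. By the
choice of $\pi$ and~\eqref{eq:cut}, its cost is at most
\begin{align*}
  B+\cost_A(\pi\rho)-\cost_A(\pi)
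  &\le B+1+c\bigl(\opt(\pi\rho)-\opt(\pi)\bigr)\\
  &\le c\opt(\rho)+(c+2)B .
\end{align*}
As $c_\infty\le U$, every ratio in $(c_\infty,c_\infty+1]$ is thus achieved with
$\alpha:=(U+3)B$. Take $D$ and $T$ for this $\alpha$ and $\delta:=\varepsilon/U$.
Compute the least $\tau\ge1$ for which some algorithm has cost at most
$\tau\opt(\rho)+\alpha$ whenever $|\rho|\le T$, by enumeration or by adding $\alpha$ to
the last right-hand side in~\eqref{eq:lp}. Then $\tau\le c_\infty$, and
Lemma~\ref{lem:reset} yields a $c'$-competitive algorithm for $c':=(1+\delta)\tau$.
Hence $c_\infty\le c'\le c_\infty+\varepsilon$.
\end{proof}

Our resets count active requests. Those in~\cite[Lemma~3.1]{Mom13} count \emph{paid}
requests, on which the algorithm moves, and each is a fresh start from the current
configuration. The latter is true of our resets if we let the algorithm begin, from any
configuration, with a return to $C_0$. Changing the initial configuration in this way
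affects only the additive constant. We can also match the way of counting.

\begin{observation}\label{obs:paid}
In a fixed finite metric, let $A$ be $c$-competitive and let $\varepsilon>0$. For some
constant $D'$ there is a $(c+\varepsilon)$-competitive algorithm that resets after every
$D'$ paid requests.
\end{observation}
\begin{proof}
Take $A_D$ for $\delta:=\varepsilon/(2c)$ and the additive constant $\alpha$ of $A$. Let
$A^+$ be $A_D$ with an additional reset after every $D'$ paid requests. Fix $\rho$, and
let $b$ be the random number of phases that these resets abort. A paid request costs at
least one, so $D'\,\mathbb E[b]\le\cost_{A^+}(\rho)$.

When a phase starts, charge it $c\opt(\pi)+\alpha$, where $\pi$ is the phase as it
would be without an additional reset. The starting position determines $\pi$, and the
phase uses fresh random bits. By Lemma~\ref{lem:sim}, the charge therefore bounds the
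expected cost of the phase, conditioned on the past. Also charge $B$ for each reset.

Deleting idle requests shows that $\opt(\pi)\le DB$. So an aborted phase and its reset
are charged at most $cDB+\alpha+B$. In every run, the remaining phases
satisfy~\eqref{eq:phases}, and hence~\eqref{eq:total}, with $\opt(\rho)+bB$ in place of
$\opt(\rho)$. With $K:=(1+\delta)cB+cDB+\alpha+B$ we obtain
\[
  \cost_{A^+}(\rho)\le(c+\varepsilon/2)\opt(\rho)+\alpha+K\,\mathbb E[b].
\]
Thus $(1-K/D')\cost_{A^+}(\rho)\le(c+\varepsilon/2)\opt(\rho)+\alpha$. Since $K$ does
not depend on $D'$, a sufficiently large $D'$ proves the claim.
\end{proof}

Finally, the argument uses little about servers. In a metrical task
system~\cite{BLS92}, the configurations are the states of a metric space, and serving a
task $r$ in state $Y$ costs $r(Y)\in[0,\infty]$ in addition to the movement. M\"omke
sketches an extension to an abstract class of online problems. We treat only the
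following concrete class.

\begin{observation}\label{obs:tasks}
Lemma~\ref{lem:reset}, with a different $T$, Theorem~\ref{thm:scheme} and
Observation~\ref{obs:nonstrict} hold for every metrical task system with finitely many
states and a finite set $R$ of tasks, each of finite cost in some state. For the
computations, the finite task costs must be given in the same way as the distances.
\end{observation}
\begin{proof}
Scale all nonzero distances and task costs to be at least one, let $B\ge1$ be an integer
bound on the diameter, and in~\eqref{eq:rec} minimize $w_\rho(Y)+r(Y)+\dist(Y,X)$ over
all states $Y$. Lemma~\ref{lem:count} holds with sums of distances and finite task costs,
and with the number of states in place of $\binom nk$. Some state serves all tasks of
$I(\pi)$ for free, as otherwise each pass through $I(\pi)$ would cost at least one. Such
states take the place of the configurations containing $I(\pi)$.

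The last task $r$ of $\pi$ need no longer belong to $I(\pi)$. In Lemma~\ref{lem:sim} we
therefore let the block consist of $r$ followed by $2B$ rounds through $I(\pi)$. The
algorithm $A'$ serves $r$ in the same state as $A$. It chooses $Y_j$ by applying the two
cases to the rounds alone, and moves there along with its next answer. Its route is again
a shortcut of one that costs no more than that of $A$. Lemma~\ref{lem:reset} follows
with $T=(1+2B|R|)D$.

The value $c_T$ is finite, because an algorithm can stay in $C_0$ while the optimal cost
is zero, and serve each later task in a state where its cost is finite. In
Section~\ref{sec:alg} we list only the algorithms $G_j$ whose costs are all finite. The
rest is unchanged.
\end{proof}

\end{document}
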